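\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,bm}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\D{\mathbb{D}}
\def\sT{\mathsf{T}}
\def\1{{\bf 1}}
\def\v{\bm{v}}
\def\e{\bm{e}}
\def\ri{\mathrm{i}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\wt{\widetilde}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\qed}{\hbox{\rule[-2pt]{3pt}{6pt}}}
\newcommand{\pf}{\noindent{\it Proof} \,}

\begin{document}

\title{\bf Factorial Lower Bounds for Spectral Projections\\
of Defective Matrix-Valued\\ Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Morimoto, Katori, and Shirai used the Jordan decomposition to estimate the
pseudospectra of the process $S^{t+1}+bS^{t+2}+\delta J$, where $S$ is the
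$n\times n$ shift matrix and $J$ is the all-ones matrix. We show that the
constants in such estimates must be extremely large. Fix $b,\delta\neq0$ and
let $1\leq t=o(\sqrt n)$. We consider the norm of the spectral projection at
zero, the condition number of the smallest non-zero eigenvalue, and the
reciprocal of the level at which the pseudospectrum around zero separates
from the other eigenvalues. Their $n$-th roots are asymptotically equal and
of order $n/t^2$, and the exact constant is given by the first zero of a
Mittag-Leffler function. In particular, a Toeplitz matrix with entries in
$\{0,1\}$ has a simple eigenvalue with condition number $\{(1+o(1))n/\pi\}^n$
for odd $n$. Next, for fixed $t$ and $b\neq0$, we replace $\delta J$ by an
arbitrary perturbation of rank $r\leq t$ which removes the $r$ largest Jordan
blocks. Given a lower bound $e^{-L}$, $\log n\leq L\leq n$, on the normalized
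product of the non-zero eigenvalues, we determine the least possible norm of
the projection up to a factor $e^{O(n)}$. It is superexponential exactly when
$L=o(n)$, and it is $n^ne^{O(n)}$ when $L=O(\log n)$.

\vskip 0.2cm
\noindent{Keywords:} Defective eigenvalue, Spectral projection, Condition
numbers, Pseudospectra, Low-rank perturbations, Nilpotent Toeplitz matrices

\vskip 0.2cm
\noindent{\it 2020 Mathematics Subject Classification:}
15A12; 15A18; 15B05; 47A55
\end{abstract}

\section{Introduction}

Let $M\in\C^{n\times n}$ be singular but not nilpotent. Then $\C^n$ is the
direct sum of the generalized eigenspace of $\lambda_0=0$ and the invariant
subspace belonging to the other eigenvalues. The projection $P_0=P_0(M)$ onto
the former along the latter is the \textit{spectral projection} at zero. If
$W^{-1}MW$ is in Jordan canonical form, then in the 2-norm
\[
\|W\|\,\|W^{-1}\|\geq\|P_0\|.
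\]
Thus a lower bound for $\|P_0\|$ applies to every choice of generalized
eigenvectors. For a simple eigenvalue, the norm of the corresponding
projection is its \textit{condition number}. The
\textit{$\varepsilon$-pseudospectrum} is
$\sigma_\varepsilon(M)=\{z:\|(zI-M)^{-1}\|>\varepsilon^{-1}\}$ \cite{TE05}.
We define the \textit{separation level} $\varepsilon_*=\varepsilon_*(M)$ as
the supremum of those $\varepsilon$ for which the component of
$\sigma_\varepsilon(M)$ containing $0$ contains no other eigenvalue.

Let $S=S_n$ be the $n\times n$ matrix with ones on the first superdiagonal
and zeros elsewhere, let $\1$ be the all-ones vector, and put $J=\1\1^{\sT}$.
Morimoto, Katori, and Shirai \cite{MKS24,MKS} studied the process
\begin{equation}
S^{(b)}(t,\delta J)=S^{t+1}+bS^{t+2}+\delta J,\qquad t=1,2,\dots,n-2.
\label{eq:model}
\end{equation}
In \cite{MKS} they constructed Jordan chains for $\lambda_0$ and expanded the
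resolvent in the resulting basis. This leads to their Theorem 3.8, an
inclusion of the form
\begin{equation}
\sigma_\varepsilon(S^{(b)}(t,\delta J))\subseteq
\D\big(0,(\varepsilon C_0)^{(t+1)/(n+t+1)}\big)\cup
\bigcup_{j\geq1}\D(\lambda_j,\varepsilon C_j).
\label{eq:MKS}
\end{equation}
Here $\lambda_j$, $j\geq 1$, are the non-zero eigenvalues, and $\D(z,\rho)$
is the open disk with center $z$ and radius $\rho$. They also considered
general nilpotent Toeplitz matrices plus $\delta J$, and stated a conjecture
on the component of the pseudospectrum containing $0$ under the hypothesis
that this component is separated. The size of the constants for $b\neq0$ and
the range of $\varepsilon$ in which separation holds were not determined.
Replacing $J$ by other matrices of rank one was proposed as a future problem
\cite[Section 5]{MKS}.

For banded Toeplitz matrices, Reichel and Trefethen \cite{RT92} proved
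exponential growth of the resolvent at points of non-zero winding number.
This gives exponential lower bounds for the conditioning of eigenvector
bases. The explicit generalized eigenvectors of \eqref{eq:model} for $b=0$
also grow at most exponentially \cite[Appendix B]{MKS}. For $b=1$, it was
noticed in \cite[Remark 5]{MKS24} that most of the exact eigenvalues on the
negative real axis are lost in numerical computation. It is known that a
generic perturbation of rank $r$ removes the $r$ largest Jordan blocks of an
eigenvalue and preserves the others \cite{HM94,MD03,Sav04}, but these results
do not estimate the conditioning of the new decomposition. A Gaussian
perturbation of full rank and polynomially small size gives polynomial
conditioning \cite{BKMS21}. On the other hand, specially constructed
$0$--$1$ matrices without Toeplitz structure have eigenvalue gaps as small as
$2^{-n^2/64+o(n^2)}$ \cite{ALPS}.

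Throughout the paper we put $m=t+1$ and write
\begin{equation}
n=mp+\eta,\qquad p=\lfloor (n-1)/m\rfloor,\qquad 1\leq\eta\leq m.
\label{eq:peta}
\end{equation}
The results are as follows.

\begin{description}
\item{(i)} Fix $b,\delta\in\C\setminus\{0\}$ and let $1\leq t=o(\sqrt n)$.
For large $n$, the matrix \eqref{eq:model} has a unique non-zero eigenvalue
$\lambda_*$ of least modulus, and it is simple. Let $\kappa_*$ be its
condition number. Then
\[
\|P_0\|^{1/n}\sim\kappa_*^{1/n}\sim\varepsilon_*^{-1/n}
\sim\frac{|b|\,n}{m\,x_{m,\eta}},
\]
where $x_{m,\eta}\asymp m$ is determined by the first zero of a
Mittag-Leffler function. Hence one of the constants in \eqref{eq:MKS} is at
least $(cn/t^2)^n$. (See Theorems \ref{thm:ev} and \ref{thm:model}.)

\item{(ii)} For fixed $b>0$ and $\delta\neq0$, we have
$\|P_0\|^{1/n}\asymp1+n/t^2$ uniformly in $1\leq t\leq n-2$. Nevertheless
$\|P_0\|$ is not monotone in time, and it can grow by a factor $(4+o(1))^n$
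in a single step. (See Corollary \ref{cor:all} and Remark \ref{rem:model}.)

\item{(iii)} Fix $t\geq1$, $b\neq0$, and $1\leq r\leq t$, and let
$\log n\leq L\leq n$. Consider all $E$ of rank $r$ which remove the $r$
largest Jordan blocks of $S^{t+1}+bS^{t+2}$ and create non-zero eigenvalues
whose product has modulus at least $e^{-L}\|E\|^r$. Then, for large $n$,
\[
\inf_E\|P_0(S^{t+1}+bS^{t+2}+E)\|^{1/n}\asymp\frac nL\log\frac{en}L.
\]
(See Theorem \ref{thm:general}.) For $b=0$ the same infimum equals $1$.

\item{(iv)} For a fixed symbol $w^m(1+\sum_{j\geq1}b_jw^j)$ in the Wiener
class, suppose that there is a least index $s$ with $b_s\neq0$ and
$m\nmid s$. Then (iii) holds with the right-hand side raised to the power
$1/s$, provided that $r=1$ or $\gcd(s,m)=1$. For such symbols and fixed
$\delta\neq0$, the separation hypothesis of \cite{MKS} requires
$\varepsilon\leq(Cn^{-1/s})^n$. (See Theorem \ref{thm:general} and
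Corollary \ref{cor:J}.)
\end{description}

Thus the factorial growth is not caused by the particular choice of $J$.
Among the perturbations in (iii), an exponential bound on $\|P_0\|$ is
possible only if the normalized product of the new eigenvalues is
exponentially small. Section \ref{sec:ev} locates $\lambda_*$.
Section \ref{sec:PS} proves (i) and (ii), and Section \ref{sec:general}
proves (iii) and (iv). Section \ref{sec:future} lists remaining problems. Two
auxiliary lemmas are proved in the appendices. No result of \cite{MKS24,MKS}
is needed in the proofs.

\section{Eigenvalue Dynamics near the Origin}
\label{sec:ev}

In this section and the next, $b$ and $\delta$ are fixed and non-zero, and
constants may depend on them. We write
\[
f(w)=w^m(1+bw),\qquad B=f(S),\qquad A=B+\delta J,
\]
and $R(z)=(zI-B)^{-1}$, $R_A(z)=(zI-A)^{-1}$. The coefficient of $w^k$ in a
power series is denoted by $[w^k]$. Since
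$\1^{\sT}S^k\1=[w^{n-1}]w^k(1-w)^{-2}$ and $B^{p+1}=0$, we have
\[
\det(zI-A)=z^n\{1-\delta\1^{\sT}R(z)\1\}=z^{n-p-1}Q(z),
\]
where
\begin{equation}
Q(z)=z^{p+1}-\delta\sum_{j=0}^p\alpha_jz^j,\qquad
\alpha_j=\1^{\sT}B^{p-j}\1=[w^{l_j}]\frac{(1+bw)^{p-j}}{(1-w)^2},
\label{eq:Q}
\end{equation}
and $l_j=mj+\eta-1$. Near the origin, $Q$ will be compared with the
\textit{Mittag-Leffler function}
\[
\cE_{m,\eta}(y)=\sum_{j=0}^\infty\frac{y^j}{l_j!}.
\]
Put $q_j=l_j!/l_{j-1}!$ for $j\geq1$. Much is known about the zeros of
$\cE_{m,\eta}$ \cite{PS13}. We need only the following lemma, which is proved
in Appendix \ref{app:ML}.

\begin{lem}
\label{lem:ML}
Let $m\geq2$ and $1\leq\eta\leq m$. The function $\cE_{m,\eta}$ has a simple
zero $-x_{m,\eta}^m$ with $x_{m,\eta}>0$, and all its other zeros have modulus
at least $\vartheta_0x_{m,\eta}^m$, where $\vartheta_0\in(1,2)$ is an
absolute constant. We have $x_{2,1}=\pi/2$, $x_{2,2}=\pi$, and
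$q_1/q_2\leq(2/3)^m$. As $m\to\infty$, $x_{m,\eta}^m/q_1\to1$ uniformly in
$\eta$. In particular, $x_{m,\eta}\asymp m$.
\end{lem}

\begin{thm}
\label{thm:ev}
Let $n\to\infty$ and $1\leq t=o(\sqrt n)$. For large $n$, $A$ has a unique
non-zero eigenvalue $\lambda_*$ of least modulus. It is simple, and
\begin{equation}
|\lambda_*|^{1/m}\sim\frac{x_{m,\eta}}{p|b|}.
\label{eq:lambda}
\end{equation}
For fixed $\vartheta\in(1,\vartheta_0)$ and large $n$, $\lambda_*$ is the only
zero of $Q$ in $|z|\leq\vartheta|\lambda_*|$, and
\begin{equation}
|Q(z)|\asymp|\lambda_*Q'(\lambda_*)|\asymp|Q(0)|=e^{o(p)}
\quad\mbox{for }|z|=\vartheta^{\pm1}|\lambda_*|.
\label{eq:Qest}
\end{equation}
\end{thm}

\pf It suffices to argue along subsequences, so we assume that either
$(m,\eta)$ is constant or $m\to\infty$. Note that $m=o(p)$. For fixed $j$,
the ratio of consecutive terms in
\[
\alpha_j=\sum_{i=0}^{l_j}(i+1)\binom{p-j}{l_j-i}b^{l_j-i}
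\]
is $O(m/p)$. Hence
\begin{equation}
\alpha_j=(1+o(1))\binom{p-j}{l_j}b^{l_j}=\frac{(pb)^{l_j}}{l_j!}e^{o(m)}.
\label{eq:alpha1}
\end{equation}
For $0<X\leq p|b|/2$, Cauchy's estimate on $|w|=X/(p|b|)$ gives
\begin{equation}
|\alpha_j|\leq4e^X(p|b|/X)^{l_j},\qquad 0\leq j\leq p.
\label{eq:alpha2}
\end{equation}
The first equality in \eqref{eq:alpha1} shows that $|\alpha_0|\geq1/2$ for
large $n$. Together with \eqref{eq:alpha2} for $X=m$, this gives
$|Q(0)|=e^{o(p)}$.

Put $\tau=\alpha_0/\alpha_1=q_1(pb)^{-m}e^{o(m)}$. Then $\tau\to0$, so the
term $z^{p+1}$ contributes $o(1)$ to $Q(\tau y)/Q(0)$ for bounded $y$. By
\eqref{eq:alpha2}, uniformly in $j$,
\begin{equation}
\left|\frac{\alpha_j\tau^j}{\alpha_0}\right|
\leq4e^{X+o(m)}X^{-l_0}\,l_0!\left(\frac{q_1e^{o(m)}}{X^m}\right)^j.
\label{eq:alpha3}
\end{equation}

Suppose that $(m,\eta)$ is constant. We take $X$ to be a large constant in
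\eqref{eq:alpha3}. Then \eqref{eq:alpha1} and dominated convergence give
\[
Q(\tau y)/Q(0)\to l_0!\,\cE_{m,\eta}(q_1y)
\]
locally uniformly in $\C$.

Suppose that $m\to\infty$. We take $X=l_2$, so that
$q_1/X^m\leq(l_1/l_2)^m\leq(2/3)^m$. For bounded $y$, the terms with $j\geq2$
contribute at most
\[
e^{o(m)}e^{l_2}l_2^{-l_2}\,l_0!\,q_1^2=e^{o(m)}q_1/q_2=o(1),
\]
by Stirling's formula and Lemma \ref{lem:ML}. Hence $Q(\tau y)/Q(0)\to1+y$
locally uniformly.

In both cases, Hurwitz's theorem and Lemma \ref{lem:ML} give a simple zero
$\lambda_*\sim-\tau x_{m,\eta}^m/q_1$ and exclude other zeros in
$|z|\leq\vartheta|\lambda_*|$. This proves \eqref{eq:lambda}. The limit
function has no zero on the two corresponding circles and has non-zero
derivative at its first zero. This proves \eqref{eq:Qest}. \qed

\section{Pseudospectrum Dynamics}
\label{sec:PS}

\subsection{Spectral projection and separation level}

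A large spectral projection prevents separation. Relations of this kind are
classical; see Demmel \cite{Dem87}. We include a proof of the version that we
use.

\begin{lem}
\label{lem:sep}
If $M\in\C^{n\times n}$ is singular but not nilpotent, then
\[
\varepsilon_*(M)\leq3n\|M\|/\|P_0(M)\|.
\]
\end{lem}

\pf Since $\sigma_\varepsilon(M)\supset\D(0,\varepsilon)$, we have
$\varepsilon_*\leq\|M\|$. Let $\varepsilon<\varepsilon_*$, and let $\Omega$ be
the component containing $0$. Its boundary is contained in the real algebraic
curve
\[
\det\{(zI-M)^\dagger(zI-M)-\varepsilon^2I\}=0.
\]
This curve lies in $|z|\leq2\|M\|$. Its equation has leading part $|z|^{2n}$,
so it meets every horizontal or vertical line in at most $2n$ points. Its
length is therefore at most $16n\|M\|$. The resolvent has norm
$\varepsilon^{-1}$ on $\partial\Omega$, and integration over $\partial\Omega$
gives $\|P_0\|\leq16n\|M\|/(2\pi\varepsilon)$. \qed

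\subsection{Time-dependent condition numbers}

We use the geometric pseudo-eigenvectors of \cite{RT92},
\[
\v(w)=(1,w,\dots,w^{n-1})^{\sT},\qquad
\wt{\v}(w)=(w^{n-1},\dots,w,1)^{\sT}.
\]
For any absolutely convergent series $f(w)=\sum_kf_kw^k$ and $|w|\leq1$, the
$i$-th entry of $(f(w)I-f(S))\v(w)$ is $w^{i-1}\sum_{k>n-i}f_kw^k$. Hence
\begin{equation}
\|(f(w)I-f(S))\v(w)\|=\|(f(w)I-f(S)^{\sT})\wt{\v}(w)\|
\leq\sqrt n\,|w|^n\sum_k|f_k|.
\label{eq:pseudo}
\end{equation}
The Sherman--Morrison formula for $A=B+\delta J$ reads
\begin{equation}
R_A(z)=R(z)+\frac{\delta z^{p+1}}{Q(z)}R(z)\1\1^{\sT}R(z).
\label{eq:SM}
\end{equation}

\begin{thm}
\label{thm:model}
Fix $b,\delta\in\C\setminus\{0\}$. Let $n\to\infty$ and
$1\leq t=o(\sqrt n)$. Then, for $A=S^{(b)}(t,\delta J)$, we have
$\|P_0\|\sim\kappa_*$ and
\[
\|P_0\|^{1/n}\sim\kappa_*^{1/n}\sim\varepsilon_*^{-1/n}
\sim\frac{|b|\,n}{m\,x_{m,\eta}}.
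\]
\end{thm}

\pf By \eqref{eq:lambda}, $|\lambda_*|^{1/m}\asymp m/p$. Therefore
$\log(1/|\lambda_*|)=O(m\log(p/m))=o(p)$. Also $\log n=o(p)$. We first show
that
\begin{equation}
\|R(z)\|=|z|^{-p}e^{o(p)}
\quad\mbox{uniformly for }|\lambda_*|/2\leq|z|\leq2|\lambda_*|.
\label{eq:Rnorm}
\end{equation}
Put $\rho=|z|^{1/m}\asymp m/p$. Expanding $R(z)$ in powers of $S$ gives
\[
\|R(z)\|\leq\sum_{j=0}^p|z|^{-j-1}\sum_{i\leq n-1-mj}\binom ji|b|^i
\leq(p+1)|z|^{-1}\rho^{-(n-1)}(1+|b|\rho)^p,
\]
which is the upper bound. By Rouch\'e's theorem, there is $\zeta$ with
$f(\zeta)=z$ and $|\zeta|<2\rho$. It satisfies
\[
|\zeta|^n=|z|^{n/m}|1+b\zeta|^{-n/m}\leq|z|^pe^{O(m)},
\]
and the lower bound follows from \eqref{eq:pseudo}.

The matrix $R(z)$ is upper triangular and Toeplitz. The entries of $R(z)\1$
are thus the partial sums of its first row, and
\[
\|R(z)\|/(2n)\leq\|R(z)\1\|=\|R(z)^{\sT}\1\|\leq\sqrt n\,\|R(z)\|.
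\]
Let $P_*$ be the residue of \eqref{eq:SM} at $\lambda_*$. By \eqref{eq:Qest}
and \eqref{eq:Rnorm},
\begin{equation}
\kappa_*=\|P_*\|
=\frac{|\delta|\,|\lambda_*|^{p+1}\|R(\lambda_*)\1\|^2}{|Q'(\lambda_*)|}
=|\lambda_*|^{-p}e^{o(p)}.
\label{eq:kappa}
\end{equation}
The same estimates show that
\begin{equation}
\|R_A(z)\|\leq|z|^{-p}e^{o(p)}
\quad\mbox{for }|z|=\vartheta^{\pm1}|\lambda_*|.
\label{eq:RA}
\end{equation}
Integration over the outer circle gives
$\|P_0+P_*\|\leq\vartheta^{-p}e^{o(p)}\kappa_*=o(\kappa_*)$. Hence
$\|P_0\|\sim\kappa_*$.

The inner circle separates $0$ from all other eigenvalues. Thus
\eqref{eq:RA} and Lemma \ref{lem:sep} give
\[
(|\lambda_*|/\vartheta)^pe^{-o(p)}\leq\varepsilon_*\leq|\lambda_*|^pe^{o(p)}.
\]
Finally, $|\lambda_*|^{-p/n}\sim|\lambda_*|^{-1/m}\sim|b|n/(mx_{m,\eta})$. We
take $n$-th roots and then let $\vartheta\searrow1$. \qed

\begin{cor}
\label{cor:all}
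Fix $b>0$ and $\delta\neq0$. There are $c,C>0$ such that, for all $n\geq3$ and
$1\leq t\leq n-2$,
\[
c\,(1+n/t^2)\leq\|P_0(S^{(b)}(t,\delta J))\|^{1/n}\leq C\,(1+n/t^2).
\]
\end{cor}

\pf If the assertion fails, the ratio $\|P_0\|^{1/n}/(1+n/t^2)$ tends to $0$
or $\infty$ along a sequence with $n\to\infty$. Theorem \ref{thm:model}
excludes subsequences with $t=o(\sqrt n)$. Hence $n/t^2$ is bounded and
$p=O(\sqrt n)$. Since $b>0$, \eqref{eq:Q} gives $\alpha_0\geq1$ and
$0\leq\alpha_j\leq n(1+b)^p$. For a small constant $c'>0$, we therefore have
$|Q(z)|\geq|\delta|/2$ on $|z|\leq c'n^{-1}(1+b)^{-p}$. On the boundary of
this disk, \eqref{eq:SM} gives $\|R_A(z)\|\leq e^{O(p^2+p\log n)}$. Thus
$1\leq\|P_0\|\leq e^{O(n)}$, a contradiction. \qed

\begin{rem}
\label{rem:model}
\rm
\begin{description}
\item{(i)} As $z\to\lambda_*$, $\|R_A(z)\|\sim\kappa_*/|z-\lambda_*|$. If
\eqref{eq:MKS} holds for all small $\varepsilon$ with constants independent
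of $\varepsilon$, the constant attached to $\lambda_*$ is therefore at least
$\kappa_*$. Its disk covers the whole unit disk once
$\varepsilon\geq2/\kappa_*$. For fixed $t$, this threshold is
$n^{-n}e^{O(n)}$.

\item{(ii)} Take $t=1$, $b=1$, and $\delta=-1$. Then $-A=J-S^2-S^3$ is a
Toeplitz matrix with entries in $\{0,1\}$. We have $\kappa_*^{1/n}\sim n/\pi$
for odd $n$, and $\kappa_*^{1/n}\sim n/(2\pi)$ for even $n$.

\item{(iii)} By Lemma \ref{lem:ML} and Stirling's formula,
$x_{m,m}\sim4m/e$ and $x_{m+1,1}\sim m/e$. Let $m\to\infty$ with
$m=o(\sqrt n)$, $n\equiv0\pmod m$, and $n\equiv1\pmod{m+1}$. Then $\|P_0\|$ is
multiplied by $(4+o(1))^n$ between the times $t$ and $t+1$.

\item{(iv)} If $\alpha_0\neq0$, the coefficient of $z^{-p-1}$ in
\eqref{eq:SM} at the origin is $B^p-B^pJB^p/\alpha_0$. When $\eta\geq2$, it
is non-zero because $B^p$ has rank $\eta$. It is then the leading Laurent
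coefficient, which the generalized condition numbers of \cite{MKS} are
designed to bound. For fixed $t$ its norm is only polynomial in $n$, so it
does not reveal the size of $P_0$.
\end{description}
\end{rem}

\section{General Low-Rank Perturbations}
\label{sec:general}

\subsection{Generalized eigenspaces associated with $\lambda_0=0$}

We now fix $m=t+1\geq2$, a rank $1\leq r\leq t$, and a symbol
\begin{equation}
f(w)=w^mg(w),\qquad g(w)=1+\sum_{j\geq1}b_jw^j,\qquad\sum_{j\geq1}|b_j|<\infty.
\label{eq:symbol}
\end{equation}
Unless stated otherwise, constants depend only on $f$ and $r$, and $C$ may
change from line to line. Let $n>m$ and $B=f(S)$. Since $B^k$ has rank
$\max\{n-mk,0\}$, the Jordan blocks of $B$ have the sizes
\[
d_i=\lfloor(n-i)/m\rfloor+1,\qquad i=1,\dots,m.
\]
Put $\nu=\nu_r=d_1+\dots+d_r$. Let $A=B+E$, where $E=UV^{\sT}$ and
$U,V\in\C^{n\times r}$. We keep the notation $R$, $R_A$ for the resolvents and
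put $F(z)=V^{\sT}R(z)U$. The Woodbury formula is
\begin{equation}
R_A=R+RU(I-F)^{-1}V^{\sT}R.
\label{eq:Wood}
\end{equation}
The next lemma is a form of the generic perturbation theorem of
\cite{HM94,MD03,Sav04}.

\begin{lem}
\label{lem:structure}
We have $\det(zI-A)=z^{n-\nu}Q(z)$, where $Q(z)=z^\nu\det(I-F(z))$ is a monic
polynomial of degree $\nu$. Put $\Delta(E)=|Q(0)|$. Then
$\Delta(\tau E)=|\tau|^r\Delta(E)$ for $\tau\in\C$. If $\Delta(E)>0$, then
$P_0(B+\tau E)$ does not depend on $\tau\neq0$, and $R_AP_0=RP_0$.
\end{lem}

\pf Let $\mathcal K$ be the span of the columns of $B^kU$, $k\geq0$. The
restriction of $B$ to $\mathcal K$ has at most $r$ Jordan blocks. The number
of its blocks of size greater than $k$ is $\dim(\ker B\cap B^k\mathcal K)$, so
its $i$-th largest block has size at most $d_i$. Hence
$\dim\mathcal K\leq\nu$. The same argument for $B^{\sT}$ and $V$ shows that
\[
\mathcal N=\{\bm x:V^{\sT}B^k\bm x=0\mbox{ for all }k\geq0\}
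\]
has dimension at least $n-\nu$. This space is invariant under $B$, and $A=B$
on it. Thus $z^{n-\nu}$ divides $\det(zI-A)=z^n\det(I-F)$.

Expand $z^n\det(I-\tau F)$ in principal minors of $F$. A principal minor of
order $k<r$, multiplied by $z^n$, is up to sign the coefficient of $\tau^k$
in the characteristic polynomial for a perturbation of rank at most $k$. It
is therefore divisible by $z^{n-\nu_k}$, and $\nu_k<\nu$. So only $\det F$
contributes to $Q(0)$, which proves the homogeneity of $\Delta$.

If $Q(0)\neq0$, the range of $P_0$ has dimension $n-\nu$ and hence equals
$\mathcal N$. Applying this to $A^{\sT}$ gives $\ker P_0=\mathcal K$. Neither
space changes when $E$ is rescaled. Since $A=B$ on $\mathcal N$, we obtain
$R_AP_0=RP_0$. \qed

\vskip 0.3cm
Thus $\Delta(E)>0$ means that $E$ removes the $r$ largest Jordan blocks, and
$\Delta(E)$ is then the product of the moduli of the non-zero eigenvalues of
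$A$. Define
\[
s=\min\{j\geq1:b_j\neq0,\ m\nmid j\},
\]
with $s=\infty$ if there is no such index. For \eqref{eq:model} with
$b\neq0$, we have $s=1$.

\begin{thm}
\label{thm:general}
Fix $f$ as in \eqref{eq:symbol} with $s<\infty$, and fix $1\leq r\leq t$.
Assume that $r=1$ or $\gcd(s,m)=1$. There are $c,C,n_0>0$ such that the
following holds for all $n\geq n_0$ and $\log n\leq L\leq n$, with
\[
\Gamma=\left(\frac nL\log\frac{en}L\right)^{1/s}.
\]
\begin{description}
\item{\rm (i)} Every $E$ of rank $r$ with $\Delta(E)\geq e^{-L}\|E\|^r$
satisfies $\|P_0(B+E)\|\geq(c\Gamma)^n$.
\item{\rm (ii)} Some $E$ of rank $r$ with $\Delta(E)\geq e^{-L}\|E\|^r$
satisfies $\|P_0(B+E)\|\leq(C\Gamma)^n$.
\end{description}
\end{thm}

The proof of (i) compares two counts of the non-zero eigenvalues in a small
disk. Section \ref{sec:count} shows that the disk contains many of them.
Section \ref{sec:lower} shows that a moderate value of $\|P_0\|$ allows only
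a few. Part (ii) is proved in Section \ref{sec:upper}.

\subsection{Expansion of the resolvent}

The map $w\mapsto wg(w)^{1/m}$ is conformal near $0$. Let $\phi$ be its
inverse, so that $f(\phi(u))=u^m$ and $\phi'(0)=1$. Put
$\omega=e^{2\pi\ri/m}$ and
\[
z=u^m,\qquad\zeta_j=\phi(\omega^ju)\quad(j\in\Z_m),\qquad
\theta(u)=\log\frac u{\phi(u)}=\frac1m\log g(\phi(u)).
\]
The terms of $g$ of degree less than $s$ form a polynomial in $w^m$. Hence
$wg(w)^{1/m}$ agrees through order $s$ with a series commuting with
multiplication by $\omega$, and so does $\phi$. It follows that
\begin{equation}
\theta(u)=\theta_0(u^m)+\beta u^s+\theta_1(u),\qquad
\beta=b_s/m\neq0,\qquad\theta_1(u)=O(u^{s+1}),
\label{eq:theta}
\end{equation}
where $\theta_0$ is a polynomial with $\theta_0(0)=0$.

\begin{lem}
\label{lem:expand}
There is $\rho_0>0$ such that, for $0<|u|\leq\rho_0$, we have
$|\zeta_j|\leq1/2$ and, in norm,
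\begin{equation}
R(u^m)=\sum_{j\in\Z_m}
\frac{\phi'(\omega^ju)e^{n\theta(\omega^ju)}}{m(\omega^ju)^{n+m-1}}\,
\v(\zeta_j)\wt{\v}(\zeta_j)^{\sT}+O(C^n).
\label{eq:expand}
\end{equation}
\end{lem}

\pf The $(i,k)$ entry of $R(z)$ is the residue of $w^{i-k-1}/(z-f(w))$ at
$w=0$. Fix a small circle around $0$ inside the domain of conformality. If
$\rho_0$ is small, $|z-f(w)|$ is bounded below on this circle, so the integral
over it is $O(C^n)$. The non-zero poles inside are the $\zeta_j$. Hence
\[
R(z)_{ik}=\sum_j\zeta_j^{i-k-1}/f'(\zeta_j)+O(C^n).
\]
Now use $f'(\zeta_j)\phi'(\omega^ju)=m(\omega^ju)^{m-1}$ and
$\zeta_j^{-n}=(\omega^ju)^{-n}e^{n\theta(\omega^ju)}$. \qed

\subsection{Counting the small eigenvalues}
\label{sec:count}

In this subsection and the next, $n\to\infty$ along a sequence, and $U$, $V$,
and a radius $\rho$ depend on $n$. We put
\[
N=n\rho^s,\qquad\Lambda=N\log(1/\rho),\qquad\rho_1=\rho^{s/(s+1)},
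\]
and assume that
\begin{equation}
\|U\|,\|V\|\leq1,\qquad\rho\to0,\qquad N\to\infty,\qquad
|Q(0)|\geq e^{-o(\Lambda)}.
\label{eq:star}
\end{equation}
Then $N$ and $\log(1/\rho)$ are $o(\Lambda)$, and $\Lambda=o(n)$.

Write $\|h\|_\rho=\max_{|u|\leq\rho}|h(u)|$. We call a sequence $h=h_n$ of
functions holomorphic on $|u|\leq\rho_1$ \textit{slow} if
\[
\|h\|_{\rho_1}\leq e^{o(\Lambda)}\quad\mbox{and}\quad
\|h\|_\rho\geq e^{-o(\Lambda)}.
\]
The following lemma is proved in Appendix \ref{app:slow}.

\begin{lem}
\label{lem:slow}
Let $h$ and $\wt h$ be slow.
\begin{description}
\item{\rm (a)} $N^{-1}\log(|h(\rho y)|/\|h\|_\rho)\to0$ in $L^1_{\rm loc}(\C)$
as a function of $y$.
\item{\rm (b)} $h$ has $o(N)$ zeros in $|u|\leq\rho$.
\item{\rm (c)} $\|h\wt h\|_\rho=\|h\|_\rho\|\wt h\|_\rho\,e^{o(N)}$. In
particular, $h\wt h$ is slow.
\end{description}
\end{lem}

For a subset $K\subset\Z_m$ with $r$ elements, define the $r\times r$ matrices
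\[
{\bf M}_K(u)=\big(V^{\sT}\v(\zeta_j)\big)_{j\in K},\qquad
\wt{\bf M}_K(u)=\big(U^{\sT}\wt{\v}(\zeta_j)\big)_{j\in K},
\]
and denote their determinants by $M_K$ and $\wt M_K$. All of them are
holomorphic and uniformly bounded on $|u|\leq\rho_0$. Put
\[
\cM=\max_K\|M_K\|_\rho,\qquad\wt\cM=\max_K\|\wt M_K\|_\rho.
\]

The next proof rests on the principle that zeros accumulate where two
dominant exponential terms have equal modulus, as in the theorem of Schmidt
and Spitzer \cite{SS60}. Here the amplitudes of these terms depend on $n$ and
on the unknown perturbation, so we must show that at least two terms survive.

\begin{prop}
\label{prop:count}
Assume \eqref{eq:star}, and let $r=1$ or $\gcd(s,m)=1$. Then
$\cM,\wt\cM\geq e^{-o(\Lambda)}$. Moreover, there are a subsequence and a
number $c'>0$ such that $Q(u^m)$ has at least $c'N$ zeros in $|u|<\rho/2$
along this subsequence.
\end{prop}

\pf \textit{Step 1: an exponential sum.} Put
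$\gamma_K=\sum_{j\in K}\omega^{js}$. For each value $\gamma$ of these sums,
define
\[
\Psi_\gamma(u)=\sum_{K:\gamma_K=\gamma}M_K(u)\wt M_K(u)
\prod_{j\in K}\omega^{-j(n-1)}\phi'(\omega^ju)e^{n\theta_1(\omega^ju)}.
\]
The integer $\ell=r(n+m-1)-m\nu$ lies in $[0,2rm]$. Insert \eqref{eq:expand}
into $u^{n+m-1}(F-I)$. The sum over $j$ contributes a matrix of norm
$O(C^n)$, and the remainder is $O((C|u|)^n)$. The Cauchy--Binet formula and
\eqref{eq:theta} give
\begin{equation}
G(u):=(-m)^re^{-rn\theta_0(u^m)}u^\ell Q(u^m)
=\sum_\gamma\Psi_\gamma(u)e^{n\beta\gamma u^s}+O((C|u|)^n).
\label{eq:G}
\end{equation}
Let $\Psi_{\max}=\max_\gamma\|\Psi_\gamma\|_\rho$. Cauchy's estimate gives
$\|G\|_\rho\geq\rho^\ell|Q(0)|\geq e^{-o(\Lambda)}$. On $|u|\leq\rho$, the
remainder in \eqref{eq:G} is $O(e^{-n})$, the exponentials are $e^{O(N)}$, and
$n\theta_1=o(N)$. Hence
\begin{equation}
e^{-o(\Lambda)}\leq\Psi_{\max}\leq\cM\wt\cM\,e^{o(N)}.
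\label{eq:Psimax}
\end{equation}
Since $\cM$ and $\wt\cM$ are bounded, the first assertion follows.

We pass to a subsequence on which all the limits
\[
\psi_\gamma=\lim N^{-1}\log(\|\Psi_\gamma\|_\rho/\Psi_{\max})\in[-\infty,0]
\]
exist, as well as the analogous limits for $\|M_K\|_\rho/\cM$ and
$\|\wt M_K\|_\rho/\wt\cM$. Since $n\rho_1^{s+1}=N$, we have
$\|\Psi_\gamma\|_{\rho_1}\leq e^{O(N)}$. Thus $\Psi_\gamma$ is slow whenever
$\psi_\gamma>-\infty$. The substitution $u\mapsto\omega u$ sends $\zeta_j$ to
$\zeta_{j+1}$. Therefore
\begin{equation}
M_K(\omega u)=\pm M_{K+1}(u),\qquad
\Psi_\gamma(\omega u)=\omega^{r(n-1)}\Psi_{\omega^s\gamma}(u),
\label{eq:sym}
\end{equation}
and $\wt M_K$ transforms with the same sign as $M_K$. In particular,
$\psi_\gamma=\psi_{\omega^s\gamma}$.

\vskip 0.2cm
\noindent\textit{Step 2: there is $\gamma\neq0$ with $\psi_\gamma=0$.} This is
clear for $r=1$, because every $\gamma$ is then non-zero. Suppose that
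$\gcd(s,m)=1$, and choose $a$ with $as\equiv1\pmod m$. Let $\mathfrak B$ be the
non-empty family of sets $K$ with $\|M_K\|_\rho=\cM e^{o(N)}$. The
corresponding minors are slow.

For $K,K'\in\mathfrak B$ and $i\in K\setminus K'$, the Pl\"ucker relation is
\[
M_KM_{K'}=\sum_{j\in K'\setminus K}\pm
M_{(K\setminus\{i\})\cup\{j\}}\,M_{(K'\setminus\{j\})\cup\{i\}}.
\]
By Lemma \ref{lem:slow} (c), the left-hand side has norm $\cM^2e^{o(N)}$. So
$(K\setminus\{i\})\cup\{j\}\in\mathfrak B$ for some $j\in K'\setminus K$.
This is the exchange axiom, and $\mathfrak B$ is the family of bases of a
matroid of rank $r$ on $\Z_m$. (This use of the Pl\"ucker relation is
familiar from valuated matroids \cite{DW92}.) By \eqref{eq:sym}, the matroid
is invariant under translations.

Let $k$ be the least integer such that $ka$ lies in the matroid closure $Z$
of $\{0,a,\dots,(k-1)a\}$. This set is independent, and $Z+a\subset Z$. Since
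$a$ generates $\Z_m$, we have $Z=\Z_m$ and $k=r$. Therefore
\[
K_0=\{0,a,\dots,(r-1)a\}\in\mathfrak B.
\]
The same argument gives $\|\wt M_{K_0}\|_\rho=\wt\cM e^{o(N)}$.

Now $\gamma_{K_0}=1+\omega+\dots+\omega^{r-1}\neq0$. No other set $K$ has this
sum. Indeed, $j\mapsto js$ permutes $\Z_m$, and
${\rm Re}(e^{-\pi\ri(r-1)/m}\omega^k)$ is strictly larger for
$k=0,\dots,r-1$ than for all other $k\in\Z_m$. Thus $\Psi_{\gamma_{K_0}}$
consists of one term, and its norm is $\cM\wt\cM e^{o(N)}$ by
Lemma \ref{lem:slow} (c). By \eqref{eq:Psimax}, $\psi_{\gamma_{K_0}}=0$.

\vskip 0.2cm
\noindent\textit{Step 3: the limiting potential.} By Lemma \ref{lem:slow} (a),
along a further subsequence,
\[
N^{-1}\log\big|\Psi_\gamma(\rho y)e^{N\beta\gamma y^s}/\Psi_{\max}\big|
\to\psi_\gamma+{\rm Re}(\beta\gamma y^s)
\]
for every $\gamma$ and almost every $y\in\D(0,1)$. The finite limits are
pairwise distinct almost everywhere, and the remainder in \eqref{eq:G} is
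negligible by \eqref{eq:Psimax}. Hence, almost everywhere,
\[
N^{-1}\log|G(\rho y)/\Psi_{\max}|\to
\mathcal U(y):=\max_\gamma\{\psi_\gamma+{\rm Re}(\beta\gamma y^s)\}.
\]
The functions on the left are subharmonic and uniformly bounded above. Any
such sequence either tends to $-\infty$ locally uniformly or has a subsequence
converging in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Hor}. So the convergence
holds in $L^1_{\rm loc}$, and the Laplacians converge weakly.

We have $\mathcal U(0)=0$. For the value $\gamma$ found in Step 2,
\[
\mathcal U(y)\geq\max\{{\rm Re}(\beta\gamma y^s),\,
{\rm Re}(\beta\omega^s\gamma y^s)\}.
\]
Since $\omega^s\neq1$, the right-hand side has positive mean on every circle
centered at $0$. Thus the Laplacian of $\mathcal U$ has positive mass in
$\D(0,1/2)$. The number of zeros of $G$ in $|u|<\rho/2$ is therefore at least
a positive multiple of $N$. All but $\ell$ of them are zeros of $Q(u^m)$.
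\qed

\subsection{Lower bound for the spectral projection}
\label{sec:lower}

We use the following consequence of the minimum modulus theorem
\cite[Chapter I, Theorem 11]{Lev}, applied around a point where $|h|$ attains
$\|h\|_\rho$. Suppose that $h$ is holomorphic on $|u|\leq12\rho$, with
$\|h\|_{12\rho}\leq e^{x}$ and $\|h\|_\rho\geq e^{-x}$. Then
\begin{equation}
\min_{|u|=\rho'}|h(u)|\geq e^{-C_{\rm abs}x}
\label{eq:minmod}
\end{equation}
for all $\rho'\in(0,\rho)$ outside a set of measure at most $\rho/8$, where
$C_{\rm abs}$ is an absolute constant.

\begin{prop}
\label{prop:lower}
Under the assumptions of Proposition \ref{prop:count}, $\rho\|P_0\|^{1/n}$
does not tend to $0$.
\end{prop}

\pf Suppose that it does. Choose $K$ and $K'$ with $\|M_K\|_\rho=\cM$ and
$\|\wt M_{K'}\|_\rho=\wt\cM$, and put $\Phi=M_K\wt M_{K'}$. By
Proposition \ref{prop:count} and Lemma \ref{lem:slow}, $\Phi$ is slow and has
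$o(N)$ zeros in $|u|\leq\rho$. With $z=u^m$, define the $n\times r$ matrices
\[
X=\big((zI-B)\v(\zeta_j)\big)_{j\in K},\qquad
Y=\big((zI-B^{\sT})\wt{\v}(\zeta_j)\big)_{j\in K'}.
\]
They are holomorphic in $|u|\leq\rho_0$, and $\|X\|,\|Y\|\leq(C|u|)^n$ by
\eqref{eq:pseudo}. The Woodbury formula \eqref{eq:Wood} gives
\begin{equation}
H(u):=u^{-n}Y^{\sT}(R_A-R)X
=\wt{\bf M}_{K'}^{\sT}\{u^n(I-F)\}^{-1}{\bf M}_K.
\label{eq:H}
\end{equation}
Consequently,
\begin{equation}
\det H(u)=u^{m\nu-rn}\frac{\Phi(u)}{Q(u^m)},\qquad|m\nu-rn|\leq rm.
\label{eq:detH}
\end{equation}
Since $R_AP_0=RP_0$, we can write $H=H_0+H_1$ with
\[
H_0=-(Y^{\sT}R)(I-P_0)(u^{-n}X),\qquad H_1=u^{-n}Y^{\sT}R_A(I-P_0)X.
\]
The rows of $Y^{\sT}R$ are $\wt{\v}(\zeta_j)^{\sT}$, and $u^{-n}X$ is
holomorphic at $0$. Thus $H_0$ is holomorphic in the whole disk
$|u|\leq\rho_0$.

The norm of $A$ is bounded, so $|Q(z)|\leq C^n$ for $|z|\leq1$. We apply
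\eqref{eq:minmod} to $\Phi(u)$ and to $Q(u^m)$. This gives a circle
$|u|=\rho'$ with $\rho/2<\rho'<\rho$ on which both have modulus at least
$e^{-O(n)}$.

On this circle, \eqref{eq:expand} gives $\|u^n(I-F)\|\leq e^{O(n)}$. Also
$\|{\bf M}_K^{-1}\|\|\wt{\bf M}_{K'}^{-1}\|\leq C/|\Phi|$. Hence, by
\eqref{eq:H},
\[
\|H^{-1}\|\leq e^{O(n)}.
\]
Let $A_1$ be the restriction of $A$ to $\ker P_0$. Its characteristic
polynomial is $Q$, so on the same circle
\[
\|(zI-A_1)^{-1}\|\leq\|zI-A_1\|^{\nu-1}/|Q(z)|\leq e^{O(n)}.
\]
Since $\|I-P_0\|\leq2\|P_0\|$, we obtain
$\|H_1\|\leq e^{O(n)}\rho^n\|P_0\|$. Our supposition now implies
$\|H^{-1}H_1\|<1$ on the circle for large $n$.

Thus $H-\tau H_1$ is invertible on the circle for $0\leq\tau\leq1$, and
$\det H$ has the same winding number as $\det H_0$. This number is
non-negative because $H_0$ is holomorphic inside. By \eqref{eq:detH},
$Q(u^m)$ has at most $rm+o(N)$ zeros in $|u|<\rho'$. This contradicts
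Proposition \ref{prop:count}. \qed

\vskip 0.3cm
\noindent{\it Proof of Theorem \ref{thm:general} {\rm (i)}} \,
Suppose that the assertion is false. Then there are admissible $L$ and $E$,
along a sequence $n\to\infty$, such that
\[
\xi:=(\Gamma/\|P_0\|^{1/n})^{1/2}\to\infty.
\]
By Lemma \ref{lem:structure} we may take $\|E\|=1$, and then
$\|U\|,\|V\|\leq1$. Since $\|P_0\|\geq1$, we have $\xi\leq\Gamma^{1/2}$, and
hence $n/L\to\infty$.

Put $\rho=\xi/\Gamma\leq\Gamma^{-1/2}$. Then $\rho\to0$ and, for large $n$,
\[
N=\frac{\xi^sL}{\log(en/L)}\geq\xi^s,\qquad
\frac\Lambda L\geq\frac{\xi^s\log(n/L)}{2s\log(en/L)}\to\infty.
\]
So \eqref{eq:star} holds. But $\rho\|P_0\|^{1/n}=1/\xi\to0$, contrary to
Proposition \ref{prop:lower}. \qed

\subsection{Perturbations attaining the bound}
\label{sec:upper}

\noindent{\it Proof of Theorem \ref{thm:general} {\rm (ii)}} \,
We choose $V$ so as to cancel the dependence of $e^{n\theta(\omega^ju)}$ on
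$j$ in \eqref{eq:expand}. Define $\chi$ near $0$ by
$\chi(\phi(u))=\theta(u)-\theta_0(u^m)$. Then $|\chi(w)|\leq C_1|w|^s$ near
$0$. For a small constant $c_1>0$, put
\[
D=\frac n{\Gamma^s}=\frac L{\log(en/L)},\qquad k=\lceil c_1D\rceil,\qquad
\varrho=(k/n)^{1/s}.
\]
Since $D\leq L\leq n$, the radius $\varrho$ is small and $k+m\leq n$ when
$c_1$ is small and $n$ is large.

Let $\Pi(w)$ be the Taylor polynomial of $e^{-n\chi(w)}$ of degree $k-1$. By
Cauchy's estimate, the coefficient of $w^l$ in $e^{-n\chi}$ has modulus at
most $e^{C_1k}\varrho^{-l}$. For a small constant $c_0>0$, it follows that
\begin{equation}
|\Pi(w)e^{n\chi(w)}-1|\leq2(2c_0e^{2C_1})^k=O(c_0)
\quad\mbox{for }|w|\leq2c_0\varrho.
\label{eq:Pi}
\end{equation}
Put $a_i=n-i-m(d_i-1)\in\{0,\dots,m-1\}$, and define $U$ and $V$ by
\[
U^{\sT}\wt{\v}(w)=(1,w,\dots,w^{r-1})^{\sT},\qquad
V^{\sT}\v(w)=\Pi(w)(w^{a_1},\dots,w^{a_r})^{\sT}.
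\]
The $a_i$ are distinct, so $E=UV^{\sT}$ has rank $r$. The columns of $U$ are
the standard vectors $\e_n,\dots,\e_{n-r+1}$, so $\|E\|=\|V\|$.

We have $k-1\leq c_1D\leq k$ and $\log(n/D)\leq2\log(en/L)$. Hence
\[
\log\|V\|\leq Ck+(k-1)\log(n/k)\leq C+Cc_1\log(e/c_1)\,L.
\]
We fix $c_1$ so small that $\|E\|^r\leq e^{L-1}$ for large $n$. In particular,
$\|V\|\leq e^n$.

Let $\rho=c_0\varrho$ and $0<|u|\leq\rho$. Insert \eqref{eq:Pi} and
\eqref{eq:expand} into $F=V^{\sT}RU$. The power of $\omega^ju$ in the $j$-th
term of $F_{ii'}$ is
\[
a_i+(i'-1)-(n+m-1)=i'-i-md_i.
\]
Therefore
\begin{equation}
e^{-n\theta_0(z)}u^{md_i+i-i'}(F-I)_{ii'}
=\frac1m\sum_{j\in\Z_m}\omega^{j(i'-i)}(1+O(c_0))+O(C^n|u|^{n-2m}),
\label{eq:Fdiag}
\end{equation}
with constants independent of $c_0$. Since $|i-i'|<m$, the matrix on the
right is as close to $I$ as we wish when $c_0$ is small and $n$ is large. We
fix $c_0$ so that its inverse has norm at most $2$ and its determinant has
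modulus at least $1/2$.

Taking determinants in \eqref{eq:Fdiag}, and using continuity at $0$, we get
\[
|Q(z)|\geq\tfrac12|e^{rn\theta_0(z)}|\quad\mbox{for }|z|\leq\rho^m.
\]
Hence $\Delta(E)\geq1/2\geq e^{-L}\|E\|^r$, and $0$ is the only eigenvalue of
$A$ in this disk. On its boundary, \eqref{eq:Fdiag} and \eqref{eq:expand} give
\[
\|(I-F)^{-1}\|\leq C^n\rho^{n-2m},\qquad\|R\|\leq C^n\rho^{-n-m}.
\]
Since $1/\rho=O(n)$, \eqref{eq:Wood} yields $\|R_A\|\leq(C/\rho)^n$ there.
Integration gives $\|P_0\|\leq(C/\rho)^n$. Finally,
$\rho\geq c_0c_1^{1/s}/\Gamma$. \qed

\begin{cor}
\label{cor:J}
Fix $f$ as in \eqref{eq:symbol} with $s<\infty$, and fix $\delta\neq0$. There
are $c,C>0$, depending on $f$ and $\delta$, such that for large $n$
\[
\|P_0(f(S)+\delta J)\|\geq(cn^{1/s})^n,\qquad
\varepsilon_*(f(S)+\delta J)\leq(Cn^{-1/s})^n.
\]
\end{cor}

\pf Here $r=1$ and $\|\delta J\|=n|\delta|$. As in \eqref{eq:Q},
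\[
\Delta(\delta J)=|\delta|\,\big|[w^{\eta-1}]g(w)^p(1-w)^{-2}\big|.
\]
For each of the $m$ values of $\eta$, this coefficient is a polynomial in $p$
which equals $\eta$ at $p=0$. It is therefore bounded away from zero for large
$p$. Apply Theorem \ref{thm:general} (i) with $L=2\log n$, and then
Lemma \ref{lem:sep}. \qed

\begin{rem}
\label{rem:sharp}
\rm
None of the conditions $s<\infty$, $r\leq t$, and ``$r=1$ or $\gcd(s,m)=1$''
can simply be omitted.
\begin{description}
\item{(i)} If $s=\infty$, as for $b=0$, then $B$ is permutation similar to a
direct sum of $m$ strictly upper triangular Toeplitz matrices of sizes
$d_1,\dots,d_m$, each with ones on the first superdiagonal. Adding $1$ in the
lower left corner of the first $r$ summands gives
$\Delta(E)=\|E\|=\|P_0\|=1$.
\item{(ii)} If $r=t+1$, then $\nu=n$, and $\Delta(E)>0$ means that $P_0=0$.
\item{(iii)} Let $f(w)=w^4+w^6$, $r=2$, and $4\mid n$. Then $B$ is permutation
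similar to the direct sum of two copies of $S_{n/2}^2+S_{n/2}^3$. Adding $1$
at the positions $(n/2-1,1)$ and $(n/2,2)$ of one copy again gives
$\Delta(E)=\|E\|=\|P_0\|=1$.
\end{description}
\end{rem}

\section{Future Problems}
\label{sec:future}

\begin{description}
\item{(1)} Theorem \ref{thm:general} does not cover the case $r\geq2$ with
$\gcd(s,m)>1$. Only Step 2 of Proposition \ref{prop:count} uses this
restriction. In Remark \ref{rem:sharp} (iii) we have $m\mid rs$. Does the lower
bound hold whenever $m\nmid rs$?

\item{(2)} For $t\geq c\sqrt n$, Corollary \ref{cor:all} uses $b>0$ to keep
$\alpha_0$ away from zero. For other values of $b$, $\alpha_0$ can vanish. For
example, $\alpha_0=3+2b$ when $n=6$ and $t=2$. At such parameters there are
fewer than $p+1$ non-zero eigenvalues. It remains to describe $\|P_0\|$ at
late times for general complex $b$.

\item{(3)} Remark \ref{rem:model} (ii) gives Toeplitz matrices with entries in
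$\{0,1\}$ having a simple eigenvalue with condition number $n^ne^{O(n)}$. In
view of \cite{ALPS}, one may ask whether $e^{cn^2}$ is possible in this class.
\end{description}

\appendix
\section{Proof of Lemma \ref{lem:ML}}
\label{app:ML}

For $m=2$, the assertions on the zeros follow from $\cE_{2,1}(-x^2)=\cos x$ and
$\cE_{2,2}(-x^2)=(\sin x)/x$. Since $\eta\leq m$, for all $m\geq2$ we have
\[
\frac{q_j}{q_1}=\prod_{i=0}^{m-1}\frac{m(j-1)+\eta+i}{\eta+i}
\geq\prod_{i=0}^{m-1}\frac{mj+i}{m+i}\geq\left(\frac{j+1}2\right)^m.
\]
For $m=3$, the second product equals $5.6$ at $j=2$ and $16.5$ at $j=3$, and it
increases with $j$. Hence, for all $m\geq3$, we have $q_2/q_1\geq5$ and
$q_j/q_1\geq16$ for $j\geq3$. Now
\[
l_0!\,\cE_{m,\eta}(q_1y)=1+y+\sum_{j\geq2}y^j\prod_{i=2}^j\frac{q_1}{q_i}.
\]
On $|y|=2$, the last sum has modulus at most
$\frac45\cdot\frac87<1\leq|1+y|$. By Rouch\'e's theorem, there is exactly one
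zero in $|y|\leq2$, counted with multiplicity. It is real by symmetry, and it
is negative because the coefficients are positive.

As $m\to\infty$, the last sum tends to $0$ uniformly in $|y|\leq2$ and in
$\eta$, so this zero tends to $-1$. The ratio of the modulus of any other zero
to that of the first is thus at least $3/2$ for large $m$. Only finitely many
pairs $(m,\eta)$ remain, so $\vartheta_0$ exists. Finally,
$m!\leq q_1\leq(2m)^m$ gives $x_{m,\eta}\asymp m$. \qed

\section{Proof of Lemma \ref{lem:slow}}
\label{app:slow}

Put $\varphi_n(y)=N^{-1}\log(|h(\rho y)|/\|h\|_\rho)$ and fix $x>2$. Since
$\log(\rho_1/\rho)=(s+1)^{-1}\log(1/\rho)$, Hadamard's three circles theorem
gives
\[
\log\frac{\|h\|_{x\rho}}{\|h\|_\rho}
\leq\frac{(s+1)\log x}{\log(1/\rho)}\log\frac{\|h\|_{\rho_1}}{\|h\|_\rho}=o(N).
\]
Thus $\varphi_n\leq o(1)$ on $|y|\leq x$. Choose $y_n$ with $|y_n|=1$ and
$\varphi_n(y_n)=0$. By subharmonicity, the integral of $\varphi_n$ over
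$\D(y_n,x-1)$ is non-negative. Over this disk, therefore,
\[
\int|\varphi_n|\leq2\int\max\{\varphi_n,0\}\to0.
\]
The disk contains $\D(0,x-2)$ and $x$ is arbitrary, so (a) follows.

The Laplacian of $\varphi_n$ is $2\pi/N$ times the counting measure of the
zeros of $h(\rho y)$. These positive measures tend to $0$ as distributions by
(a), which proves (b).

Let $\wt\varphi_n$ be the corresponding function for $\wt h$. By (a), there
are points of $\D(0,1)$ at which $\varphi_n+\wt\varphi_n\geq-o(1)$. This gives
the lower bound in (c), and the upper bound is immediate. \qed

\end{document}
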